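# Secure Logistic and Poisson Regression with Public Newton Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several parties hold different records on the same variables and want to fit one regression while learning only its coefficients. For least squares, the secure computation hardly grows with the number $n$ of records, because the parties need only combine cross-product matrices. We obtain a counterpart for models with no such summary. We give a version of Newton's method whose iterates are, up to negligible error, independent Gaussian vectors centred at the unknown solution. The iterates can then be announced and used in the clear, since they can be simulated from the final answer.

The method applies to analytic estimating equations with a public bound on conditioning and a pilot estimator. These include ridge logistic regression with bounded covariates, and well-conditioned logistic and Poisson regression with bounded data and coefficients. It returns the estimate plus Gaussian noise of size $2^{-L}$. Given any private information retrieval scheme with polylogarithmic client cost, it is secure against semi-honest coalitions, with communication polynomial in $\log n$ and the remaining parameters.

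Retrieval serves to sample a few records without their owners' knowledge, and we show that this step cannot simply be dropped. On some ridge logistic problems with $O(\log n)$ covariates, parties who can only exchange messages with a trusted mediator must send $\Omega(n/\log n)$ bits to attain negligible statistical simulation error.

*Key words:* Communication complexity; estimating equations; exact simulation; horizontal partitioning; private information retrieval; secure multi-party computation.

## 1. Introduction

Hall, Fienberg, and Nardi (2011) argued that a joint regression should disclose its result and no intermediate values, and they built such a protocol for least squares. When the parties hold different records, which is called horizontal partitioning, their protocol has a second virtue. Each party reduces its file to $X^TX$ and $X^Ty$ in the clear, so cryptography is applied only to a small summary. They closed by calling for extensions to logistic and Poisson regression.

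The methods we know for these models give up one of the two virtues. Distributed Newton methods announce the iterates and let each party evaluate its score locally (Wu et al. 2012). Encrypting the sums that are fed to an ordinary optimizer (Narasimhan 2026) does not by itself hide the optimizer's path. Protocols that keep the iterates secret evaluate the link function securely for every record (Nardi et al. 2012; Mohassel and Zhang 2017). A low-degree approximation to the likelihood restores a small summary but changes the estimator (Aono et al. 2016).

Low communication alone can be obtained from fully homomorphic encryption (Gentry 2009) or homomorphic secret sharing (Boyle et al. 2016; Orlandi et al. 2021). Each record's score is then evaluated homomorphically at a secret point. The compiler of Naor and Nissim (2001) needs only private information retrieval, but its local computation is in general exponential in the communication.

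Our first result is that the iterates need not be hidden. We arrange for iterate $t$ to have the law $N(\hat\beta,r_t^2I)$, where $\hat\beta$ is the solution that nobody yet knows and $r_t$ decreases at Newton's quadratic rate. The weighted mean of the iterates is a sufficient statistic for $\hat\beta$. If that mean is the output, the path discloses nothing further. All passes that evaluate the model over a whole file take place in the clear. The secure computation handles only sums and a secret sample of records, whose size does not depend on $n$.

Our second result shows why something beyond local summaries is needed. Let a trusted mediator compute any function of the parties' messages, over any number of rounds. For logistic regression with negligible statistical simulation error, a party must still send nearly one bit per record in the worst case. The same instances need only polylogarithmic communication without privacy, and also with privacy if secret sampling is allowed.

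Announcing intermediate values that can be simulated from the answer is the idea behind the median protocol of Aggarwal et al. (2004) and its combinatorial extensions (shelat and Venkitasubramaniam 2015). Closest in spirit to our protocol are those of Indyk and Woodruff (2006) and Woodruff (2011). They combine secret sampling with decreasing scales to approximate sums privately, in the sense of Feigenbaum et al. (2006). A sum has an obvious unbiased estimator, while the root of an equation does not. Multilevel estimators of minimizers exist (Blanchet and Glynn 2015; Asi et al. 2021), but their cost has a heavy tail, which a secure protocol cannot cheaply conceal.

We use a branching representation of the kind introduced by McKean (1975) and Le Jan and Sznitman (1997). The link between analyticity and fast exact simulation is familiar from Nacu and Peres (2005). Our rejection step is the Poisson construction of Beskos et al. (2006), in the clipped form used by Chen et al. (2026). Gradual reduction of noise around a known answer appears in Ligett et al. (2017).

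On the negative side, Boyle et al. (2018) prove several tasks hard by reduction from private information retrieval or a weakening of it. In our problem the output tells each party which part of its likelihood mattered, so there is no evident hidden query, and we argue directly.

Section 2 states the results. Section 3 develops the sampling tools, Section 4 assembles the protocol, and Section 5 removes the mediator. Section 6 proves the lower bound, and Section 7 comments on inference. The appendices treat the regression models and construct the hard files.

## 2. Setting

There are $K\ge2$ parties, who together hold records $\xi_1,\dots,\xi_n$ of $B$ bits each. The number held by each party is public. The parties are semi-honest: they follow the protocol but may pool what they see. They seek a root $\hat\beta\in\mathbb R^p$ of

$$\bar g(\beta)=\frac1n\sum_{i=1}^n g(\beta;\xi_i)=0. \tag{1}$$

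Write $J$ for the Jacobian of $\bar g$. Norms are Euclidean or operator norms. We consider a class of *admissible* files for which the following hold with a public number $\kappa\ge1$.

- **(A1)** Each $g(\cdot;\xi_i)$ extends holomorphically to a neighbourhood of the complex ball $\|\beta-\hat\beta\|\le2$. On that ball it has norm at most 1, and it can be evaluated in time polynomial in $p$, $B$, $\kappa$ and the number of bits required.
- **(A2)** $\|J(\hat\beta)^{-1}\|\le\kappa$ and $\|\hat\beta\|\le\kappa$.
- **(A3)** A pilot algorithm, given independent uniformly drawn records, finds a point within $\varepsilon$ of $\hat\beta$ with probability at least $1-\eta$. Its time is polynomial in $p$, $B$, $\kappa$, $1/\varepsilon$ and $\log(1/\eta)$.

The records need not come from any probability model. The main examples minimize

$$F(\beta)=\frac1n\sum_i\{\psi(x_i^T\beta)-y_ix_i^T\beta\}+\frac\lambda2\|\beta\|^2,\qquad \|x_i\|\le1,\quad 0\le\lambda\le1, \tag{2}$$

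with $\psi(t)=\log(1+e^t)$ for logistic regression and $\psi(t)=e^t$ for Poisson regression. Appendix A verifies (A1)–(A3) when public bounds are given on the responses, on $\|\hat\beta\|$ and on the inverse Hessian at $\hat\beta$. For logistic regression with $\lambda>0$, every file is admissible, with $\kappa=O(\lambda^{-2})$.

A numerical approximation can leak through its error, so we specify the error. For an integer $L\ge1$, the ideal output $\tilde\beta$ is a draw from

$$N(\hat\beta,4^{-L}I), \tag{3}$$

rounded to a public grid of mesh $h\le2^{-L}$.

A protocol *computes $\tilde\beta$ with error $\delta$* against a coalition if there is a simulator $S$ with the following property. For all admissible files, the coalition's view and the output are jointly within variation distance $\delta$ of $(S(\text{coalition's files},\tilde\beta),\tilde\beta)$.

It is convenient to begin with a *mediator*, a trusted machine that keeps secret state and exchanges private messages with the parties. A *sampling mediator* can also draw records uniformly from the combined file, without any party learning which were drawn.

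**Theorem 1.** *Assume (A1)–(A3), and let $\sigma\ge1$. For a mesh with $\log(1/h)=O(L+\sigma+\log p)$, a protocol with a sampling mediator computes $\tilde\beta$ with error $2^{-\sigma}$ against every coalition, with an efficient simulator. Each party's only task is to sum $g$ and its Jacobian over its file at no more than $\lceil\log_2L\rceil$ public points. The communication and the mediator's running time are polynomial in $K,p,B,\kappa,L,\sigma$ and $\log n$. The number of sampled records does not depend on $n$.*

Private information retrieval (PIR) lets a client read one record of a server's file, with queries for different records being computationally indistinguishable. We call a scheme *succinct* if its communication and client time are polynomial in $B$, $\log n$ and the security parameter.

**Theorem 2.** *Assume (A1)–(A3) and a succinct PIR scheme, with all parameters polynomially bounded in the security parameter $\sigma$. Then the parties can compute $\tilde\beta$ without a mediator, with computational security against every semi-honest coalition. The communication is polynomial in $K,p,B,\kappa,L,\sigma$ and $\log n$. So is all computation other than the passes in Theorem 1 and the answering of PIR queries.*

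**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n=2^\ell$ and suppose $\min(n,1/\delta)\ge c_1\ell^4(L+\ell)^2$. Then there are*

$$p\le\ell+1,\qquad B=O(\ell(L+\ell)),\qquad 1/\lambda=O(\ell^3(L+\ell)^2)$$

*such that the following holds for ridge logistic regression between two parties with $n/2$ records each. In any protocol with a non-sampling mediator that computes $\tilde\beta$ with error $\delta$ against Party 1, that party sends at least*

$$c_2\min\Big(\frac n\ell,\ \frac1{\delta\ell^2}\Big)$$

*bits in the worst case. The mediator and simulator may be computationally unbounded.*

Theorem 3 covers statistically secure protocols built from ideal oblivious transfer, secure summation, secure circuit evaluation or correlated randomness, since a mediator can supply all of these.

## 3. Protocols for Sampling Around an Unknown Root

We first estimate the Taylor terms of $\bar g$, then the root itself, and finally convert estimates of the root into a Gaussian vector. We use exact real arithmetic until Section 4.3.

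### 3.1. Taylor Terms from One Record

Fix a real point $c$ within distance 1 of $\hat\beta$, and let $A_j=D^j\bar g(c)/j!$, a $j$-linear map. Take real vectors $u_1,\dots,u_j$ of norm at most $\varepsilon$. Draw a record $\xi$ and independent uniform points $\omega_1,\dots,\omega_j$ on the complex unit circle, and put

$$\hat A_j(u_1,\dots,u_j)=\frac{(j\varepsilon)^j}{j!}\,\mathrm{Re}\Big\{g\Big(c+\frac1{j\varepsilon}\sum_k\omega_ku_k;\ \xi\Big)\prod_k\bar\omega_k\Big\}.$$

The argument of $g$ lies in the ball of (A1). Averaging over the phases extracts the coefficient of $\omega_1\cdots\omega_j$ in its power series. Hence

$$\mathbb E\hat A_j(u_1,\dots,u_j)=A_j[u_1,\dots,u_j],\qquad \|\hat A_j\|\le\frac{(j\varepsilon)^j}{j!}\le(e\varepsilon)^j. \tag{4}$$

In particular, within distance 1 of $\hat\beta$ the first and second derivatives have norm at most 1 and 4. This holds for $\bar g$ and for each record. By (A2),

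$$\|c-\hat\beta\|\le\frac1{16\kappa}\quad\text{and}\quad\|M-J(c)\|\le\frac1{4\kappa}\quad\text{imply}\quad\|M^{-1}\|\le2\kappa. \tag{5}$$

Cauchy's estimate in one variable also gives $\|A_j[u,\dots,u]\|\le\|u\|^j$, and the Taylor series converges to $\bar g(c+u)$ for $\|u\|<1$.

### 3.2. A Bounded Estimator of a Fixed Point

Let $q_j=2\cdot3^{-j-1}$ for $j\ge0$. These probabilities sum to 1 and have mean $1/2$.

> - **Input** Randomized routines $H_0,H_1,\dots$, where $H_j$ takes $j$ vectors.
> - **Step 1** Draw $j$ with probability $q_j$.
> - **Step 2** Run this procedure $j$ times independently to obtain $U_1,\dots,U_j$.
> - **Output** $U=H_j(U_1,\dots,U_j)/q_j$, using fresh randomness for $H_j$.
>
> *Fig. 1. Estimating a fixed point*

**Lemma 1.** *Let $\Phi_j$ be $j$-linear maps, with $\Phi_0$ a constant, and put $\Phi(u)=\sum_j\Phi_j[u,\dots,u]$. Suppose $\Phi(u^*)=u^*$ and $\|u^*\|\le\varepsilon$. Suppose that, on all arguments of norm at most $\varepsilon$, the values satisfy*

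$$\|\Phi_j\|\le q_j\varepsilon,\qquad\|H_j\|\le q_j\varepsilon,\qquad\|\mathbb EH_j-\Phi_j\|\le\eta q_j\varepsilon.$$

*Then $\|U\|\le\varepsilon$ and $\|\mathbb EU-u^*\|\le2\eta\varepsilon$. The procedure makes more than $m$ calls with probability at most $(8/9)^m$.*

*Proof.* If there are more than $m$ calls, the first $m$ have at least $m$ children in total. Since $\sum_jq_j(3/2)^j=4/3$, Markov's inequality bounds this probability by $(4/3)^m(2/3)^m$. The recursion therefore ends almost surely, and induction from the leaves gives $\|U\|\le\varepsilon$.

Let $\theta=\mathbb EU$. Independence and multilinearity give $\|\theta-\Phi(\theta)\|\le\eta\varepsilon$. On the ball of radius $\varepsilon$, the map $\Phi$ has Lipschitz constant at most $\sum_jjq_j=1/2$. Thus $\|\theta-u^*\|\le\eta\varepsilon+\|\theta-u^*\|/2$. ∎

We apply the lemma to

$$\Phi(u)=u-P\bar g(c+u),\qquad u^*=\hat\beta-c,$$

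where $\|P\|\le2\kappa$ and $\varepsilon\le1/(200\kappa)$. Here $\Phi_0=-P\bar g(c)$, $\Phi_1=I-PJ(c)$, and $\Phi_j=-PA_j$ for $j\ge2$.

For $j\ge2$ we always take $H_j=-P\hat A_j$. By (4) this is unbiased, and

$$\|H_j\|/q_j\le3\kappa(3e\varepsilon)^j\le27e^2\kappa\varepsilon^2\le\varepsilon. \tag{6}$$

Only the terms $j=0,1$ remain to be checked in each application.

### 3.3. From an Estimator to a Gaussian Vector

Adding noise to an estimate would leave the distribution of the estimation error visible, and that distribution depends on the data. Rejection sampling removes this dependence. Let $[x]$ denote $x$ clipped to $[-1,1]$.

> - **Input** A scale $r$ and a source of independent copies of a random vector $V$.
> - **Step 1** Independently draw $W\sim N(0,r^2I)$, a Poisson variable $M$ of mean 2, and $V_1,\dots,V_M$.
> - **Step 2** Accept with probability $\prod_{k\le M}(1+[W^TV_k/r^2])/2$. Otherwise return to Step 1.
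> - **Output** The accepted $W$.
>
> *Fig. 2. Drawing a Gaussian vector with unknown mean*

**Lemma 2.** *Let $s\ge1$ and suppose $\|V\|\le r/(2\sqrt s)$ always. Each trial succeeds with probability at least $e^{-2}$, and the output is within variation distance $4e^{-s}$ of $N(\mathbb EV,r^2I)$.*

*Proof.* Put $Z=W^TV/r^2$, $a(W)=\mathbb E([Z]\mid W)$ and $a_0(W)=\mathbb E(Z\mid W)$. By the Poisson generating function, the acceptance probability given $W$ is $e^{a(W)-1}\ge e^{-2}$. The output law is thus the proposal tilted by $e^{a}$. The desired law is the proposal tilted by $e^{a_0}$.

Given $V$, the variable $Z$ is centred Gaussian with variance at most $1/(4s)$. Hence

$$\mathbb E(a-a_0)^2\le\mathbb E(|Z|-1)_+^2\le\int_0^\infty4te^{-2s(1+t^2)}\,dt\le e^{-2s}.$$

The variable $a_0$ is centred Gaussian with variance at most $1/4$, so $\mathbb Ee^{2\max(1,|a_0|)}\le e^2+2e^{1/2}<16$. The mean value theorem and the Cauchy–Schwarz inequality give $\mathbb E|e^a-e^{a_0}|\le4e^{-s}$. Since $\mathbb Ee^{a_0}\ge1$, this also bounds the variation distance between the normalized laws. ∎

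## 4. A Protocol for Secure Nonlinear Regression

Let $s$ be $\sigma+\lceil\log_2L\rceil$ plus a sufficiently large absolute constant. Let $\Gamma$ be the least power of two that is at least $3600\kappa(p+s)\sqrt s$. Define

$$r_t=2^{-2^t}/\Gamma,\qquad\text{so that}\qquad r_t=\Gamma r_{t-1}^2 .$$

Both constructions below remain valid if Figure 2 is run at a larger scale than the one specified.

### 4.1. The Newton Step

Suppose a public point $c$ satisfies

$$\|c-\hat\beta\|\le\rho:=3\sqrt{p+s}\;r_{t-1}. \tag{7}$$

The parties send their local sums at $c$, so the mediator knows $\bar g(c)$ and $J(c)$. Put $P=J(c)^{-1}$ and $\varepsilon=3\rho$. The choice of $\Gamma$ gives $\varepsilon\le1/(200\kappa)$, and (5) gives $\|P\|\le2\kappa$.

Now $\Phi_1=0$, and $\Phi_0$ is the ordinary Newton step. We take $H_1=0$ and $H_0=\Phi_0$. The fixed-point equation gives

$$\|\Phi_0\|\le\rho+\frac{2\kappa\rho^2}{1-\rho}\le2\rho=q_0\varepsilon.$$

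Lemma 1 applies with $\eta=0$, so $\mathbb EU=u^*$ exactly.

To estimate the error of the Newton step, draw $j\ge2$ with probability $9q_j$. Run Figure 1 independently $j$ times, and set

$$V=H_j(U_1,\dots,U_j)/(9q_j).$$

By the fixed-point equation and (6),

$$\mathbb EV=\hat\beta-(c+\Phi_0),\qquad\|V\|\le3e^2\kappa\varepsilon^2\le200\kappa\rho^2\le\frac{r_t}{2\sqrt s}.$$

The mediator runs Figure 2 at scale $r_t$ and sets $z_t=c+\Phi_0+W$. Whenever (7) holds, the conditional law of $z_t$ given the past is within $4e^{-s}$ of $N(\hat\beta,r_t^2I)$.

### 4.2. The Starting Value

At the start there is no useful public point. The mediator sets $\varepsilon=r_0/(2\sqrt s)$ and runs the pilot to obtain a secret $c$. Except with probability $e^{-s}$, we have $\|c-\hat\beta\|\le\varepsilon/(6\kappa)$.

Let $\hat g$ and $\hat J$ be averages at $c$ over a batch of sampled records. Call the batch *good* if

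$$\|\hat g-\bar g(c)\|\le\frac\varepsilon{6\kappa},\qquad\|\hat J-J(c)\|\le\frac1{18\kappa}.$$

By Hoeffding's inequality for each entry, a batch of size polynomial in $p,\kappa,s$ is good except with probability $\eta_0=e^{-s}\varepsilon/(14\kappa)$.

The mediator fixes $P=\hat J^{-1}$ from one batch. Condition on this batch being good and the pilot succeeding. Then $\|P\|\le2\kappa$, $\|\Phi_0\|\le\varepsilon/3$, and $\Phi_1$ has operator norm at most $1/9$.

Each call to $H_0$ or $H_1$ uses a fresh batch. The routine $H_0$ projects $-P\hat g$ onto the ball of radius $q_0\varepsilon$. The routine $H_1(u)$ projects $(I-P\hat J)u$ onto the ball of radius $q_1\varepsilon$. Before projection both are unbiased, and on a good batch the projections do nothing. Their biases are therefore at most $2\kappa\eta_0$ and $3\kappa\varepsilon\eta_0$.

Lemma 1 applies with $\eta=e^{-s}$ and gives $\|\mathbb EU-u^*\|\le e^{-s}r_0$. The mediator runs Figure 2 with $V=U$ at scale $r_0$, and sets $z_0=c+W$. Two Gaussians with covariance $r^2I$ are within variation distance $r^{-1}$ times the distance between their means. Thus $z_0$ is within $O(e^{-s})$ of $N(\hat\beta,r_0^2I)$.

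### 4.3. The Complete Protocol

Let $T$ be the first index with $\sum_{t\le T}r_t^{-2}\ge4^L$. Then $T\le\lceil\log_2L\rceil$. Increase the scale $r_T$ used in the last run of Figure 2 until the sum equals $4^L$. All scales then lie in $[2^{-L},1]$. Let $h$ be the largest power of two not exceeding $2^{-L}e^{-s}/p$.

> - **Input** Each party holds its file.
> - **Step 1** The mediator draws $z_0$ as in Section 4.2.
> - **Step 2** For $t=1,\dots,T$, the mediator rounds $z_{t-1}$ to the grid and announces the result $c$. Each party privately returns its sums of $g$ and of the Jacobian at $c$. The mediator draws $z_t$ as in Section 4.1.
> - **Output** The mediator announces $\bar z=4^{-L}\sum_tr_t^{-2}z_t$, rounded to the grid.
>
> *Fig. 3. Newton's method with public iterates*

*Proof of Theorem 1.* We treat correctness, then security, then cost.

Consider independent vectors $z_t\sim N(\hat\beta,r_t^2I)$. A standard Gaussian vector has norm at most $\sqrt p+\sqrt{2s}$ except with probability $e^{-s}$. So each rounded $z_{t-1}$ satisfies (7) except with that probability. Coupling one stage at a time, the protocol's sequence is within $O((T+1)e^{-s})$ of this ideal sequence. In the ideal sequence, $\bar z$ has law (3).

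A coalition receives only rounded iterates and the output. In the ideal sequence the residuals $z_t-\bar z$ are uncorrelated with $\bar z$, and hence independent of it. Their joint law does not involve the data. A simulator given $\bar z$ can therefore draw independent $e_t\sim N(0,r_t^2I)$, form their weighted mean $\bar e$, and use $\bar z+e_t-\bar e$ for $z_t$. This reproduces the ideal joint law exactly.

The simulator is given only the rounded value of $\bar z$, so it first draws a uniform point in the corresponding grid cell. The derivative of a univariate Gaussian density with standard deviation $2^{-L}$ has $L^1$ norm less than $2^L$. The substitution thus costs at most $ph2^L\le e^{-s}$ in variation distance, and it preserves the rounded value.

The running time must also be concealed. The numbers of trials, the Poisson counts, the values of $j$ and the recursion sizes all have exponential tails. Capping each at a large constant times $s$ changes a stage with probability at most $e^{-s}$. The mediator pads its work to the resulting polynomial bound, and announces zero if a cap is exceeded or an operation is undefined. The number of sampled records then does not depend on $n$.

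It remains to replace real arithmetic by finite precision. Run both versions on the same uniform random numbers. Outside events of total probability $O((T+1)e^{-s})$, all quantities are bounded by $2^{\mathrm{poly}}$, and every continuous operation is Lipschitz near its arguments with constant $2^{\mathrm{poly}}$. For inversion this follows from (5). For $g$ it follows from Cauchy's estimate, since its arguments lie within $17/16$ of $\hat\beta$. Jacobians can be computed by finite differences.

Polynomially many working bits therefore keep the two versions within any prescribed $\theta=2^{-\mathrm{poly}}$ until a discrete decision differs. Apart from the pilot, which is the same in both, there are two kinds of decision. A comparison with a fresh uniform variable differs with probability $O(\theta)$. Rounding one of the ideal Gaussian vectors differs with probability $O(p\theta/h)$. For small enough $\theta$ the total error remains $O((T+1)e^{-s})$, which is at most $2^{-\sigma}$. ∎

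## 5. Extension to Parties Without a Mediator

We use two published results. Succinct PIR implies oblivious transfer (Di Crescenzo et al. 2000). Given oblivious transfer, the parties can emulate any non-sampling mediator, including its secret state, against any semi-honest coalition. The cost is polynomial in $K$, the security parameter and the mediator's running time (Goldreich 2004, Chapter 7).

*Proof of Theorem 2.* Whenever the mediator needs a record, it chooses an index and sends a PIR query to every party. The owner is asked for that record, and the others for their first record. The mediator decodes the owner's answer. It now acts only through messages, and its running time remains polynomial in the stated parameters.

By correctness of PIR, we may suppose in the analysis that the mediator reads the chosen records directly. The secret state behind each query is then unused. Query privacy lets us replace the queries, one at a time, by queries for the first record.

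After these replacements the queries are independent of the rest of the protocol. The simulator of Theorem 1 can generate them itself. Emulating the mediator and applying the composition theorem completes the proof. ∎

Succinct PIR exists under the decisional composite residuosity assumption (Lipmaa 2005), which underlies the Paillier encryption used by Hall et al. (2011).

Answering a query ordinarily requires a scan of the file, although that scan involves no evaluation of the model. Under the ring learning with errors assumption, Lin et al. (2023) give PIR with polylogarithmic time per query after near-linear preprocessing. With their scheme, the only work after preprocessing that is not polylogarithmic in $n$ consists of the $\lceil\log_2L\rceil$ passes in the clear.

## 6. Scalability Without Secret Sampling

We now prove Theorem 3. The idea is that the mediator cannot safely tell Party 1 where the answer lies until Party 1 has described its likelihood near that place. With few bits, Party 1 cannot do this without first being told where to look.

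Let $N=2^d$ be the largest power of two not exceeding $\min\{n/2,\,1/(10^4\ell\delta)\}$. Set

$$p=d+2,\qquad R=40d(L+\ell),\qquad\Lambda=2R\sqrt d,\qquad\lambda=10^{-3}\Lambda^{-2}.$$

For large $c_1$ we have $N\lambda\ge10$.

Party 1's files will be indexed by assignments $D$ of a sign to each vertex of the cube $\{\pm1\}^d$. For an edge $e$, let $D_e$ be the pattern of its two signs. Write $\hat\beta(D,E)$ for the estimate when Party 2 holds $E$. Call two files $E,E'$ *linked at $e$* if, for some pattern $\pi$,

$$\|\hat\beta(D,E)-\hat\beta(D,E')\|\le2^{-L}n^{-3}\qquad\text{whenever }D_e=\pi.$$

**Lemma 3.** *With the parameters of Theorem 3, there are files indexed by $D$ for Party 1, and a file $E_w$ and point $\beta_w$ for each vertex $w$, such that:*

1. *the points $\beta_w$ are at least $2R$ apart, and $\|\hat\beta(D,E_w)-\beta_w\|\le1$ for all $D,w$;*
2. *for each edge $e=\{w,w'\}$, a chain of at most $3N$ links at $e$ joins $E_w$ to $E_{w'}$.*

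The construction is in Appendix B.

*Proof of Theorem 3.* Merge Party 2 with the mediator. We may suppose that Party 1 sends exactly $C$ bits, with a possibly empty message from the mediator before each bit and after the last.

A *partial view* $\tau$ consists of Party 1's coins and the conversation up to the end of a message from the mediator. Let $\Omega(\tau)$ be the set of $D$ for which Party 1 would send the bits recorded in $\tau$. The probability of $\tau$ factors as

$$\Pr(\tau\mid D,E)=\mathbf 1\{D\in\Omega(\tau)\}\,Q_E(\tau),$$

where $Q_E$ accounts for the coins and the mediator's messages.

Take $D$ uniform, and write $\Pr_E$ for the resulting probabilities. Given $\tau$, the file $D$ is uniform on $\Omega(\tau)$, whatever the fixed file $E$. Call $\tau$ *open at $e$* if each of the four patterns $D_e$ occupies at least $1/8$ of $\Omega(\tau)$, and *closed at $e$* otherwise.

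*Few edges ever close.* Fix $E$ and $e$, and stop at the first view closed at $e$, or at the end. At a closed view, the relative entropy of the posterior of $D_e$ from uniform is at least

$$\tfrac18\log_2\tfrac12+\tfrac78\log_2\tfrac76>0.069 .$$

Hence $I(D_e;\text{view})\ge0.069\,\Pr_E(e\text{ ever closes})$.

The $N/2$ edges in one direction have independent patterns. Their mutual informations with the view therefore sum to at most $I(D;\text{view})\le C$. For a uniform edge in any fixed direction, we obtain

$$\Pr\nolimits_E(e\text{ ever closes})\le30C/N. \tag{8}$$

*Open views cannot distinguish linked files.* Suppose $E,E'$ are linked at $e$ by the pattern $\pi$. If $D_e=\pi$, the two ideal outputs are within variation distance $n^{-3}$. Security then puts the two complete views within $\delta'=2\delta+n^{-3}$.

Let $\phi\ge0$ be a weight on partial views that vanishes on views closed at $e$. Suppose its sum over the prefixes of any complete view is at most 2. Openness gives

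$$\sum_\tau\phi(\tau)\,|\Pr\nolimits_E(\tau)-\Pr\nolimits_{E'}(\tau)|
\le\frac8{2^N}\sum_{D:D_e=\pi}\ \sum_\tau\phi(\tau)\,|\Pr(\tau\mid D,E)-\Pr(\tau\mid D,E')|.$$

Expand each partial view into its completions. The inner sum is at most twice the $L^1$ distance between the laws of the complete views, and so at most $4\delta'$. The right side is therefore at most $8\delta'$.

Now let $\phi$ be supported on views open at every edge of a path of length at most $2d$ from $w$ to $w'$. Summing over the links supplied by Lemma 3 gives

$$\sum_\tau\phi(\tau)\,|\Pr\nolimits_{E_w}(\tau)-\Pr\nolimits_{E_{w'}}(\tau)|\le48dN\delta'<0.02. \tag{9}$$

*A random path stays open.* We route through a random intermediate vertex, as in Valiant (1982). Choose independent uniform vertices $w_0,w_1,w_*$. Let $\gamma_i$ join $w_i$ to $w_*$ by correcting coordinates in order, and write $\Pr_i$ for $\Pr_{E_{w_i}}$.

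The path $\gamma_i$ is independent of $w_{1-i}$. Its edge in each direction, when present, is uniform. By (8), on average over the three vertices,

$$\Pr\nolimits_{1-i}(\text{some edge of }\gamma_i\text{ ever closes})\le30dC/N. \tag{10}$$

We must transfer this bound to the run whose answer lies on $\gamma_i$. Fix the paths. For an incomplete view $\tau$, let $\eta_i(\tau)$ be the fraction of $D\in\Omega(\tau)$ for which the next view is closed at some edge of $\gamma_i$. This depends only on Party 1's next bit, and so does not depend on $E$.

Call $\tau$ *live* if it and all its prefixes are open along both paths, and each $\eta_i$ sums to at most 1 over its proper prefixes. Initial views are live. At a live incomplete view, say that a *failure of type $i$* occurs in either of two cases:

- the sum of $\eta_i$, now including the current view, exceeds 1;
- the next bit closes an edge of $\gamma_i$.

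A run without failures ends in a live view.

Let $\phi_i(\tau)$ be the conditional probability of a type $i$ failure at $\tau$, and let it be zero at views that are complete or not live. It equals 1 if the sum exceeds 1, and $\eta_i(\tau)$ otherwise. Thus it does not depend on $E$, and it sums to at most 2 along every run. By (9), the probabilities of a type $i$ failure under $\Pr_0$ and $\Pr_1$ differ by less than $0.02$.

Under either law, the expected sum of $\eta_i$ over live views is at most the probability that an edge of $\gamma_i$ ever closes. By Markov's inequality, a type $i$ failure has at most twice that probability. Using (10), and transferring the type 0 bound from $\Pr_1$ to $\Pr_0$, we have on average

$$\Pr\nolimits_0(\text{some failure})\le120dC/N+0.02.$$

*Conclusion.* By Lemma 3 and (3), under $\Pr_i$ the output is at distance less than $R$ from $\beta_{w_i}$ with probability at least $0.9$. These balls are disjoint unless $w_0=w_1$, which has probability $1/N$.

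Apply (9) to the indicator of complete live views whose output lies in the ball about $\beta_{w_0}$. Averaging over the vertices gives

$$(0.9-120dC/N-0.02)-(0.1+1/N)\le0.02.$$

Hence $C\ge N/(200d)$. Since $d\le\ell$, the definition of $N$ gives the theorem. ∎

## 7. Model Checking and Inference

Once $\tilde\beta$ is public, the deviance, the information matrix and the score covariance at $\tilde\beta$ are sums of terms that each party can compute in the clear. One more pass and a small secure computation give standard errors or measures of fit. Whatever is released must be counted as part of the output.

Our guarantee concerns disclosure beyond the output. To protect against the output itself, the parties may choose a smaller $L$. In ridge logistic regression, replacing one record moves $\hat\beta$ by at most $2/(n\lambda)$ (Chaudhuri and Monteleoni 2008). With noise calibrated to this bound, (3) is the Gaussian mechanism (Dwork and Roth 2014).

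By Theorem 1, a coalition's entire view in Figure 3 inherits the differential privacy of that single release for the other parties' records, up to the simulation error. The announced iterates incur no further charge.

## 8. Discussion

For analytic, well-conditioned estimating equations on horizontally partitioned data, intermediate values can be shared without weakening cryptographic security, provided they have the right distribution. A secret sample whose size is independent of $n$ suffices to produce that distribution. Without secret sampling, even a trusted mediator needs nearly linear communication for logistic regression in the worst case, if the statistical simulation error is to be negligible. The method of local summaries that works for least squares therefore does not extend, however many rounds it is given.

The results are asymptotic. We have not optimized the polynomials or implemented the protocol. Its cost is polynomial in $\kappa$, and it does not cover nonanalytic problems such as the lasso, vertical partitioning, or malicious parties. Theorem 3 concerns statistical security, and does not show that every computationally secure protocol must imply PIR.

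## Appendix

### A. Logistic and Poisson Regression

Suppose that in (2) we have public bounds $\|\hat\beta\|\le R$ and $\nabla^2F(\hat\beta)\succeq\mu I$. Put

$$g(\beta;x,y)=G^{-1}\{(\psi'(x^T\beta)-y)x+\lambda\beta\}.$$

For logistic regression, $|1+e^{\pm t}|\ge\sin2>0.9$ when $|\mathrm{Im}\,t|\le2$. Hence $|\psi'(t)-y|\le2$ there for $y\in\{0,1\}$, and $G=R+4$ gives (A1). For Poisson regression with $0\le y\le y_{\max}$, take $G=e^{R+2}+y_{\max}+R+2$. In both cases (A2) holds with $\kappa=\max(G,G/\mu)$.

For (A3), run $m$ steps of averaged projected stochastic gradient descent on the ball of radius $R$. The stochastic gradients have norm at most $G$. With probability at least $1-\eta$, the result $c$ satisfies

$$F(c)-F(\hat\beta)=O\big(GR\log(2/\eta)/\sqrt m\big)$$

(Nemirovski et al. 2009).

By Section 3.1, $\nabla^2F\succeq(\mu/2)I$ within distance $\mu/(8G)$ of $\hat\beta$. For $\varepsilon\le\mu/(8G)$, convexity then gives $F(c)-F(\hat\beta)\ge\mu\varepsilon^2/4$ whenever $\|c-\hat\beta\|\ge\varepsilon$. A polynomial $m$ therefore suffices.

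For logistic regression with $\lambda>0$, the score equation gives $\|\hat\beta\|\le1/\lambda$. We may then take $R=1/\lambda$ and $\mu=\lambda$ for every file.

### B. Construction of the Hard Files

We use the parameters of Section 6 and $\psi(t)=\log(1+e^t)$. All responses are zero. Covariates are real numbers until the final step.

#### B.1. The Files of Party 2

Party 2 holds $n/4$ copies of a vector $a$ and $n/8$ copies of each of $b$ and $-b$. Together with the penalty, these contribute the gradient

$$\Psi_{a,b}(\beta)=\lambda\beta+\tfrac14\psi'(a^T\beta)\,a+\tfrac18\tanh(b^T\beta/2)\,b .$$

We can prescribe this gradient at two points.

**Lemma 4.** *Let $\|z\|,\|z'\|\le\Lambda$ and $v=z'-z\ne0$. Suppose $\|\gamma\|\le\lambda$ and $\|\gamma'-\gamma-2\lambda v\|\le\lambda\|v\|/4$. Then there are $a,b$ of norm at most 1 with $\Psi_{a,b}(z)=\gamma$ and $\Psi_{a,b}(z')=\gamma'$.*

*Proof.* For $\|a\|\le60\lambda\Lambda$, define

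$$k=\gamma'-\gamma-\lambda v-\tfrac14\{\psi'(a^Tz')-\psi'(a^Tz)\}a .$$

The last term has norm at most $\|a\|^2\|v\|/16\le\lambda\|v\|/4$. Thus $\|k-\lambda v\|\le\lambda\|v\|/2$. It follows that $0<\|k\|\le1.5\lambda\|v\|$, and that $\hat k=k/\|k\|$ satisfies $\hat k^Tv\ge0.86\|v\|$.

Take $b=t\hat k$. The equation $\Psi_{a,b}(z')-\Psi_{a,b}(z)=\gamma'-\gamma$ becomes

$$\frac{t^2}{16}\int_{\hat k^Tz}^{\hat k^Tz'}\operatorname{sech}^2(ty/2)\,dy=\|k\|.$$

For $0\le t\le8\sqrt\lambda$ we have $|ty|<0.26$. On this range the left side increases strictly from zero to more than $3\lambda\|v\|$. There is a unique solution in the range, and the resulting $b(a)$ is continuous in $a$.

The remaining equation $\Psi_{a,b(a)}(z)=\gamma$ reads

$$a=\frac{4\{\gamma-\lambda z-\frac18\tanh(b(a)^Tz/2)\,b(a)\}}{\psi'(a^Tz)}.$$

The denominator exceeds $0.4$, because $|a^Tz|\le0.06$. The right side therefore has norm at most $10(\lambda+\lambda\Lambda+4\lambda\Lambda)\le60\lambda\Lambda$. Brouwer's theorem supplies a solution. ∎

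#### B.2. Proof of Lemma 3

For each vertex $w\in\{\pm1\}^d$, Party 1 holds $n/(2N)$ copies of

$$x_w=\frac1{2d}\big(\tfrac32-d,\ w,\ D_w\big),$$

a vector of norm at most 1. Its contribution to (2) is $f_D(\beta)=(2N)^{-1}\sum_w\psi(x_w^T\beta)$.

Put $\beta_w=R(1,w,0)$. These points are at least $2R$ apart and have norm at most $\Lambda-1$. For an edge $e=\{w,w'\}$, let $S_e$ be the segment from $\beta_w$ to $\beta_{w'}$.

At a point $\beta=R(1,u,0)$ of $S_e$, every vertex $w''$ satisfies

$$x_{w''}^T\beta=\frac R{2d}\big(u^Tw''-d+\tfrac32\big).$$

This is positive for a nearest endpoint of $e$. It is at most $-R/(4d)$ for every $w''\notin e$.

Let $\zeta=e^{1-R/(4d)}=e^{1-10(L+\ell)}$. Within distance 1 of $S_e$, the vertices outside $e$ contribute at most $\zeta/2$ to the norms of the gradient and the Hessian. In that region,

$$\|\nabla f_D\|\le\frac2N,\qquad\|\nabla^2f_D\|\le\frac1{2N},\qquad\|\nabla f_D-\nabla f_{D'}\|\le\zeta\ \text{ if }D_e=D'_e. \tag{11}$$

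Let $f$ correspond to the assignment with all signs positive, and $f^w$ to the one with only $w$ negative. Take $x\in S_e$, and let $w$ be a nearest endpoint. The last coordinate of $x$ is zero, so $\Delta=\nabla f^w(x)-\nabla f(x)$ has norm $\psi'(x_w^Tx)/(2Nd)$. This lies between $1/(4Nd)$ and $1/(2Nd)$. Set

$$z=x-\frac\Delta{2\lambda},\qquad\rho=\|x-z\|,\qquad\text{so that}\qquad\frac1{8Nd\lambda}\le\rho\le1.$$

For $x'\in S_e$ with $\|x'-x\|\le\rho/20$, put $\gamma=-\nabla f^w(z)$ and $\gamma'=-\nabla f(x')$. By (11) and $N\lambda\ge10$, we have $\|\gamma\|\le\lambda$ and

$$\|\gamma'-\gamma-2\lambda(x'-z)\|\le\frac{1.05\rho}{2N}+\frac{\lambda\rho}{10}\le0.16\lambda\rho\le\frac\lambda4\|x'-z\|.$$

Lemma 4 gives a file $E(x,x')$ for Party 2. Combined with $f$ it has minimizer $x'$. Combined with $f^w$ it has minimizer $z$, which does not depend on $x'$.

Define $E_w=E(\beta_w,\beta_w)$, making one choice for each vertex. Divide $S_e$ into $N$ equal pieces at points $x^0=\beta_w,x^1,\dots,x^N=\beta_{w'}$. Each piece has length $2R/N\le1/(160Nd\lambda)$, so the construction applies to consecutive points. Consider the chain

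$$E_w,\ E(x^0,x^0),\ E(x^0,x^1),\ E(x^1,x^1),\ E(x^1,x^2),\ \dots,\ E(x^{N-1},x^N),\ E_{w'} .$$

It has $2N+1$ links. Each consecutive pair has a common minimizer when combined with $f$, $f^w$ or $f^{w'}$. That minimizer lies within distance 1 of $S_e$.

Finally, round every covariate vector towards zero, with error at most $\zeta/(1+\Lambda)$. This needs $O(L+\ell)$ bits per coordinate. It changes $\nabla F$ by at most $\zeta$ on the ball of radius $\Lambda$.

Fix a consecutive pair, and let $D$ agree on $e$ with the assignment under which the pair has a common minimizer. By (11), both objectives have gradient of norm at most $2\zeta$ at that point. They are $\lambda$-strongly convex, so their minimizers differ by at most

$$4\zeta/\lambda\le2^{-L}n^{-3}.$$

The pair is therefore linked at $e$.

For arbitrary $D$ and the file $E_w$, the gradient at $\beta_w$ has norm at most $4/N+\zeta\le\lambda$. Strong convexity gives $\|\hat\beta(D,E_w)-\beta_w\|\le1$. ∎

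## References

Aggarwal, G., Mishra, N., and Pinkas, B. (2004). Secure Computation of the kth-Ranked Element. EUROCRYPT.

Aono, Y., Hayashi, T., Phong, L.T., and Wang, L. (2016). Scalable and Secure Logistic Regression via Homomorphic Encryption. CODASPY.

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic Bias-Reduced Gradient Methods. NeurIPS.

Beskos, A., Papaspiliopoulos, O., and Roberts, G.O. (2006). Retrospective Exact Simulation of Diffusion Sample Paths with Applications. Bernoulli, 12.

Blanchet, J.H. and Glynn, P.W. (2015). Unbiased Monte Carlo for Optimization and Functions of Expectations via Multi-Level Randomization. Winter Simulation Conference.

Boyle, E., Gilboa, N., and Ishai, Y. (2016). Breaking the Circuit Size Barrier for Secure Computation under DDH. CRYPTO.

Boyle, E., Ishai, Y., and Polychroniadou, A. (2018). Limits of Practical Sublinear Secure Computation. CRYPTO.

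Chaudhuri, K. and Monteleoni, C. (2008). Privacy-Preserving Logistic Regression. NIPS.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-Accuracy Log-Concave Sampling with Stochastic Queries. arXiv:2602.14342.

Di Crescenzo, G., Malkin, T., and Ostrovsky, R. (2000). Single Database Private Information Retrieval Implies Oblivious Transfer. EUROCRYPT.

Dwork, C. and Roth, A. (2014). The Algorithmic Foundations of Differential Privacy. Foundations and Trends in Theoretical Computer Science, 9.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M.J., and Wright, R.N. (2006). Secure Multiparty Computation of Approximations. ACM Transactions on Algorithms, 2.

Gentry, C. (2009). Fully Homomorphic Encryption Using Ideal Lattices. STOC.

Goldreich, O. (2004). Foundations of Cryptography, Volume 2. Cambridge University Press.

Hall, R., Fienberg, S.E., and Nardi, Y. (2011). Secure Multiple Linear Regression Based on Homomorphic Encryption. Journal of Official Statistics, 27.

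Indyk, P. and Woodruff, D.P. (2006). Polylogarithmic Private Approximations and Efficient Matching. TCC.

Le Jan, Y. and Sznitman, A.-S. (1997). Stochastic Cascades and 3-Dimensional Navier–Stokes Equations. Probability Theory and Related Fields, 109.

Ligett, K., Neel, S., Roth, A., Waggoner, B., and Wu, Z.S. (2017). Accuracy First: Selecting a Differential Privacy Level for Accuracy-Constrained ERM. NIPS.

Lin, W.-K., Mook, E., and Wichs, D. (2023). Doubly Efficient Private Information Retrieval and Fully Homomorphic RAM Computation from Ring LWE. STOC.

Lipmaa, H. (2005). An Oblivious Transfer Protocol with Log-Squared Communication. ISC.

McKean, H.P. (1975). Application of Brownian Motion to the Equation of Kolmogorov–Petrovskii–Piskunov. Communications on Pure and Applied Mathematics, 28.

Mohassel, P. and Zhang, Y. (2017). SecureML: A System for Scalable Privacy-Preserving Machine Learning. IEEE Symposium on Security and Privacy.

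Nacu, Ş. and Peres, Y. (2005). Fast Simulation of New Coins from Old. Annals of Applied Probability, 15.

Naor, M. and Nissim, K. (2001). Communication Preserving Protocols for Secure Function Evaluation. STOC.

Narasimhan, B. (2026). Fully Homomorphic Encryption for Statistical Modeling. arXiv:2610.04163.

Nardi, Y., Fienberg, S.E., and Hall, R. (2012). Achieving Both Valid and Secure Logistic Regression Analysis on Aggregated Data from Different Private Sources. Journal of Privacy and Confidentiality, 4.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust Stochastic Approximation Approach to Stochastic Programming. SIAM Journal on Optimization, 19.

Orlandi, C., Scholl, P., and Yakoubov, S. (2021). The Rise of Paillier: Homomorphic Secret Sharing and Public-Key Silent OT. EUROCRYPT.

shelat, a. and Venkitasubramaniam, M. (2015). Secure Computation from Millionaire. ASIACRYPT.

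Valiant, L.G. (1982). A Scheme for Fast Parallel Communication. SIAM Journal on Computing, 11.

Woodruff, D.P. (2011). Near-Optimal Private Approximation Protocols via a Black Box Transformation. STOC.

Wu, Y., Jiang, X., Kim, J., and Ohno-Machado, L. (2012). Grid Binary Logistic Regression (GLORE): Building Shared Models Without Sharing Data. Journal of the American Medical Informatics Association, 19.
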